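# Separability of convolutive mixing of post nonlinear mixtures from the boundary of the source support

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies blind source separation when a post nonlinear (PNL) mixture is followed by a convolutive channel and is processed by the mirror demixing network. The filters are assumed stably invertible, the nonlinearities are $C^1$ diffeomorphisms, no mixing nonlinearity is affine, and certain minors of the static mixing matrix are nonzero. For four or more bounded sources whose trajectories fill a box, it is proved that factorization of the output *support* over the channels forces recovery up to permutation, scale, offset and one common delay. The sources need not be independent, white or stationary, and need not have a density. The same conclusion is obtained for two or three sources under explicit additional conditions, and for two sources it is false without them. A second result, for at least four white sources, independent outputs and a finite overall impulse response, replaces boundedness by a one-sided bound on two sources. It requires one further condition on minors and one on the nonlinearities.

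*Keywords:* Blind source separation; Nonlinear ICA; Post nonlinear mixtures; Convolutive mixtures; Bounded component analysis; Identifiability

## 1. Introduction

Independent component analysis (ICA) recovers hidden signals from their mixtures. In the linear case, independence of the outputs determines the sources when at most one is Gaussian [1]. For general nonlinear mixtures it does not [2], and uniqueness has to come from additional structure.

A much studied structure is the post nonlinear (PNL) model of Taleb and Jutten [3], where a matrix is followed by one nonlinearity per channel. Babaie-Zadeh, Jutten and Nayebi [4] approached its separability through the border of the support of two bounded sources. Theis and Gruber [5] developed this approach for analytic nonlinearities, and Achard and Jutten [6] gave conditions in terms of the source densities. In all these works the distortion and its compensator are adjacent, so they merge into a single componentwise map.

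Support geometry is also the basis of bounded component analysis, which separates dependent sources from linear [7] and convolutive [8] mixtures. Factorized supports were later used with polynomial mixing [9]. For general diffeomorphisms, axis-aligned density discontinuities identify a quantization of the sources [10]. Other uniqueness results concern conformal maps [11], piecewise affine maps with Gaussian mixture sources [12], and analytic maps with a known source density having kinks [13].

None of these results settles the case where a second linear stage follows unknown nonlinearities. That stage is static in [14] and convolutive in the model of Vigliano, Parisi and Uncini [15]. Proposition 1 of [15], the closest earlier result, asserts separability for independent, white, bounded sources with densities. Its proof uses whiteness of the outputs. It also infers, in Eq. (39) of [15], that two vectors are linearly related because both are supported on parallelepipeds. That inference is the main difficulty, and Section 3 shows that it can fail.

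In this paper two separability results are proved for the model of [15]. Both require an explicit nondegeneracy condition on the mixing matrix and nonaffine mixing nonlinearities.

- Proposition 1 treats bounded sources that fill a box. It removes independence, whiteness and the existence of densities, and it allows infinite two-sided filters. It also replaces independence of the outputs by a weaker condition on their support. It holds for four or more sources, and for two or three under further conditions.
- Proposition 2 treats four or more white sources with a finite overall impulse response. Under slightly stronger nondegeneracy conditions, it needs only two sources to be bounded, each on one side.

## 2. Mixing and demixing models

This section fixes the notation and states the results. Throughout, $N\ge2$ is the number of sources and time runs over $\mathbb Z$.

### 2.1. Model description

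The mixing system is

$$\mathbf r[n]=\mathbf A\mathbf s[n],\qquad \mathbf p[n]=\mathbf F(\mathbf r[n]),\qquad \mathbf x=\mathbf Z*\mathbf p, \tag{1}$$

and the recovering network is

$$\mathbf u=\mathbf W*\mathbf x=\mathbf H*\mathbf p,\qquad \mathbf y[n]=\mathbf B\,\mathbf G(\mathbf u[n]), \tag{2}$$

where $\mathbf H=\mathbf W*\mathbf Z$. All matrices are real and $N\times N$. The maps $\mathbf F=(f_k)$ and $\mathbf G=(g_j)$ act componentwise. The standing assumptions are:

- (a) $\mathbf A$ and $\mathbf B$ are nonsingular, and the entries of $\mathbf A$, the entries of $\mathbf A^{-1}$ and the $2\times2$ minors of $\mathbf A$ are nonzero;
- (b) $\mathbf Z$ and $\mathbf W$ are absolutely summable and have absolutely summable convolution inverses;
- (c) each $f_k$ and $g_j$ is a $C^1$ bijection of $\mathbb R$ with nowhere vanishing derivative.

Almost every $\mathbf A$ satisfies (a). No genericity is asked of the recovering network. A matrix is called *monomial* if it has exactly one nonzero entry in each row and column.

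### 2.2. Source separability

The support of a process is the support of its law in the product topology. The output support is said to *factorize* if it equals $Y_1\times\dots\times Y_N$, where $Y_i\subset\mathbb R^{\mathbb Z}$ is the support of channel $i$. This holds whenever the channels are independent processes. It does not require temporal independence within a channel.

Write $r_k(\mathbf s)=(\mathbf A\mathbf s)_k$. A box $I$ satisfies the *corner condition* if the vectors $(f_k'(r_k(\mathbf v)))_{k=1}^N$, as $\mathbf v$ runs over its vertices, include three that are pairwise nonproportional.

**Proposition 1.** *Consider the models (1) and (2) under (a)–(c), and assume that:*

- *(d) the support of $\mathbf s$ is $I^{\mathbb Z}$, where $I$ is a product of $N$ compact nondegenerate intervals;*
- *(e) no $f_k$ is affine on $R_k=r_k(I)$.*

*Assume also one of the following:*

- *(i) $N\ge4$;*
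- *(ii) $N=3$, the $f_k$ are real analytic, and the six terms in the expansion of $\det\mathbf A$ have distinct absolute values;*
- *(iii) $N=3$ and the corner condition holds;*
- *(iv) $N=2$, the corner condition holds, and $a_{11}a_{12}a_{21}a_{22}>0$.*

*Then the output support factorizes if and only if*

$$\mathbf y[n]=\mathbf P\boldsymbol\Lambda\,\mathbf s[n-d]+\mathbf y^0\quad\text{for all } n, \tag{3}$$

*where $\mathbf P$ is a permutation matrix, $\boldsymbol\Lambda$ is nonsingular and diagonal, $d$ is an integer and $\mathbf y^0$ is constant. In that case $\mathbf H[n]=0$ for $n\ne d$, and $\mathbf H[d]$ is monomial. For $N=2$, factorization forces this form of $\mathbf H$ even without the sign condition in (iv).*

**Proof.** See Appendix A.

In particular, if the sources are mutually independent processes, the outputs are independent exactly when (3) holds.

Assumption (d) says that the samples lie in $I$ and that every finite block of values in $I$ is approached with positive probability. It holds for independent white sources supported on compact intervals. It also holds for coloured and mutually correlated Gaussian signals passed through $\tanh$, provided their finite-dimensional covariances are nonsingular.

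The next result allows unbounded sources.

**Proposition 2.** *Let $N\ge4$, let (a)–(c) hold, and let $\mathbf H$ have finitely many nonzero taps. Assume that:*

- *(d′) the vectors $\mathbf s[n]$ are i.i.d., $E\|\mathbf p[0]\|<\infty$, and the support $I$ of $\mathbf s[0]$ is a product of nondegenerate closed intervals, of which the first two have finite endpoints $\alpha_1$ and $\alpha_2$, respectively;*
- *(e′) no $1/f_k'$ is a polynomial on $r_k(\Sigma)$, where $\Sigma=\{\mathbf s\in I:s_1=\alpha_1,\ s_2=\alpha_2\}$;*
- *(f′) the $2\times2$ minors in the first two rows of $\mathbf A^{-1}$ are nonzero.*

*If the output channels are independent processes, then $\mathbf H$ has a single nonzero tap $\mathbf H[d]$, which is monomial, and $\mathbf y[n]=\mathbf M\mathbf s[n-d]+\mathbf y^0$ with $\mathbf M$ nonsingular. If moreover the sources are independent and at most one is Gaussian, then (3) holds.*

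**Proof.** See Appendix B.

If some source has support $\mathbb R$, assumption (e′) only says that no $f_k$ is affine. Indeed, $r_k(\Sigma)=\mathbb R$ in that case. A nonconstant polynomial without real zeros has degree at least two, so it would make $f_k$ bounded, against (c).

## 3. Examples on the role of the assumptions

In the first two examples $\mathbf Z$ is the identity filter, the source vectors are i.i.d., and every mixing nonlinearity is $f(t)=t+\varepsilon\sin2\pi t$ with $\varepsilon>0$ small. This function is odd, increasing and analytic, and $f(t+1)=f(t)+1$.

**Example 1.** For $N=2$, an additional condition is needed for *every* matrix satisfying (a) and every rectangle. After affine changes of the individual variables $s_i$ and $r_k$, we may take

$$I=[0,1]\times[0,L],\qquad r_1=s_2+as_1,\qquad r_2=s_2+(a+1)s_1 .$$

Fix $0<\delta<L$ and let

$$u_1=p_2-p_1,\qquad u_2=(a+1)p_1-ap_2+\delta u_1 .$$

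The sides $s_1=0$ and $s_1=1$ are sent into the lines $u_1=0$ and $u_1=1$. For $\varepsilon=0$ the map is $\mathbf u=(s_1,s_2+\delta s_1)$. For small $\varepsilon$ the image of $I$ is therefore

$$\{0\le u_1\le1,\ h_-(u_1)\le u_2\le h_+(u_1)\},$$

where $h_\pm$ are smooth, have positive derivatives and have disjoint ranges.

Let $g_1$ be the identity, and choose a diffeomorphism $g_2$ with $g_2(h_-(t))=t$ and $g_2(h_+(t))=t+2$ on $[0,1]$. Then $\mathbf y=(u_1,\,g_2(u_2)-u_1)$ fills $[0,1]\times[0,2]$. Yet $\mathbf H$ is not monomial, and $y_1$ depends nonlinearly on both sources. The outputs are even independent and white if the source law is the preimage of the uniform law, although the sources are then not claimed to be independent.

**Example 2.** For no $N\geq3$ can the condition on $\mathbf A$ be reduced to nonzero entries alone. Define $\mathbf A^{-1}$ by $s_i=r_i-r_{i+1}$ for $i<N$ and $s_N=r_N+r_1$. All entries of $\mathbf A$ are $\pm1/2$. With $I=[0,1]^N$, the properties of $f$ give $\mathbf F(\mathbf AI)=\mathbf AI$. Hence $\mathbf y=\mathbf A^{-1}\mathbf F(\mathbf A\mathbf s)$ fills $I$ without being affine in $\mathbf s$. Sign degeneracies of this kind were already singled out for PNL mixtures in [5].

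**Example 3.** Boundedness is not enough if the supports are disconnected. Let $s_i=m_i+\varepsilon w_i$, with $m_i$ uniform on $\{0,1\}$, $w_i$ uniform on $[-1,1]$, and all variables independent across channels and time. Suppose that for each $k$ the $2^N$ numbers $\rho=(\mathbf A\mathbf m)_k$ are distinct. For small $\varepsilon$ one can choose $g_k$ so that $g_k(f_k(\rho+t))=\rho+2t$ on each cluster. With identity filters and $\mathbf B=\mathbf A^{-1}$, the outputs $y_i=m_i+2\varepsilon w_i$ are independent, but (3) fails.

**Remarks.** Some nonlinearity is also needed: if $\mathbf F$ is affine, the network can apply a different filter or delay to each source. Together with Example 3, this shows that Proposition 1 of [15] is not valid as literally stated.

Propositions 1 and 2 do not decide every case that [15] addresses. For independent sources, they leave out the exceptional matrices, the nonlinearities violating (c) or (e), and the systems with $N\le3$ outside (ii)–(iv). The last group includes two sources with symmetric ranges and odd nonlinearities. When only the sign condition in (iv) fails, Proposition 1 reduces the question to the memoryless PNL problem of [3–6].

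## 4. Conclusion

Under assumptions (a)–(e), the shape of the output support determines the channel inverse, the nonlinear compensation and the static demixing for four or more sources, up to the ambiguities in (3). Three sources suffice for analytic distortions and almost every mixing matrix, while for two sources the corresponding statement fails for every admissible matrix. Under the assumptions of Proposition 2, most sources may be unbounded. These are uniqueness results, and no claim is made about the convergence of a learning algorithm.

## Appendix A. Proof of Proposition 1

*Sufficient condition and existence.* If (3) holds, the support of $\mathbf y$ is a product of intervals, so it factorizes. The choice $\mathbf W=\mathbf Z^{-1}$, $\mathbf G=\mathbf F^{-1}$, $\mathbf B=\mathbf A^{-1}$ achieves (3).

*Necessary condition.* Assume that the output support factorizes. Proposition A turns this into an identity on the boundary of $I$. Propositions B and C are tools for functional equations. Proposition D removes the memory of $\mathbf H$, and Proposition E shows that the remaining matrix is monomial.

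The following notation is used.

- $\mathbf C=\mathbf A^{-1}$, and $\mathbf K$ is the convolution inverse of $\mathbf H$.
- $\mathbf a_l$ is column $l$ of $\mathbf A$. The vectors $\mathbf c_i$ and $\mathbf b_i$ are the rows of $\mathbf C$ and $\mathbf B$, and $\mathbf e_k$ are the unit vectors.
- $\circ$ is the entrywise product, and quotients of vectors are entrywise. A vector is *full* if it has no zero entry.
- $\xi_k=1/f_k'$ and $\boldsymbol\xi(\mathbf s)=(\xi_k(r_k(\mathbf s)))_k$. By (e), no $\xi_k$ is constant on $R_k$.
- $\boldsymbol\gamma[n]=(g_j'(u_j[n]))_j$.

A *face* of $I$ is obtained by fixing some coordinates at endpoints. A *facet of source $i$* fixes only $s_i$. An *edge of direction $l$* leaves only $s_l$ free.

The map from source sequences to output sequences is continuous on the compact set $I^{\mathbb Z}$, because $\mathbf H$ is summable. Its image is therefore the output support. Factorization then gives the following *exchange property*. Take two bounded sequences in $I^{\mathbb Z}$, with outputs $\mathbf y$ and $\mathbf y'$. Form $\mathbf y''$ by replacing one channel of $\mathbf y$ with the same channel of $\mathbf y'$. Then

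$$\mathbf s'':=\mathbf C\,\mathbf F^{-1}\big(\mathbf K*\mathbf G^{-1}(\mathbf B^{-1}\mathbf y'')\big)\in I^{\mathbb Z}. \tag{4}$$

**Proposition A.** *Let $\Omega$ be a facet of source $i$. There is a channel $\sigma=\sigma(\Omega)$ such that, for every bounded sequence in $I^{\mathbb Z}$, every $t$ with $\mathbf s[t]\in\Omega$ and every $n$,*

$$(\mathbf c_i\circ\boldsymbol\xi(\mathbf s[t]))^T\mathbf K[t-n]\in\mathbb R\,(\mathbf b_\sigma\circ\boldsymbol\gamma[n])^T . \tag{5}$$

**Proof.** The Jacobian of the input–output map and its inverse have blocks

$$\mathbf J[n,m]=\mathbf B\operatorname{diag}(\boldsymbol\gamma[n])\,\mathbf H[n-m]\operatorname{diag}(\boldsymbol\xi(\mathbf s[m]))^{-1}\mathbf A,$$

$$\mathbf J^{-1}[t,n]=\mathbf C\operatorname{diag}(\boldsymbol\xi(\mathbf s[t]))\,\mathbf K[t-n]\operatorname{diag}(\boldsymbol\gamma[n])^{-1}\mathbf B^{-1}.$$

All signals stay in compact sets, so the diagonal factors are uniformly bounded. The products below thus converge absolutely, and (4) may be differentiated term by term.

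Let $\ell$ be row $(i,t)$ of $\mathbf J^{-1}$. Write $\ell=\sum_\sigma\ell_\sigma$, where $\ell_\sigma$ keeps only the entries in output channel $\sigma$.

Fix $(l,m)\ne(i,t)$. Obtain $\mathbf s'$ by adding $\epsilon h$ to $s_l[m]$, where $h\ge0$ is small and the sign $\epsilon$ keeps $\mathbf s'$ in $I^{\mathbb Z}$. Exchange channel $\sigma$. At $h=0$ we have $\mathbf s''=\mathbf s$, and the derivative of $s_i''[t]$ is $\epsilon(\ell_\sigma\mathbf J)_{(l,m)}$.

Since $s_i[t]$ is an endpoint, (4) forces these $N$ derivatives to be all nonnegative or all nonpositive. Their sum is $\epsilon(\ell\mathbf J)_{(l,m)}=0$, so each is zero. Thus $\ell_\sigma\mathbf J$ is supported at $(i,t)$, and multiplication by $\mathbf J^{-1}$ shows that $\ell_\sigma$ is a multiple of $\ell$. The $\ell_\sigma$ have disjoint supports and $\ell\neq0$, so exactly one of them is nonzero. This is (5).

The bounded sequences in $I^{\mathbb Z}$ with $\mathbf s[t]\in\Omega$ form a convex set. Along a segment the entries of $\ell$ are continuous, so the channel is locally constant, hence constant. By shift invariance it does not depend on $t$. $\square$

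Let $\bar{\mathbf K}=\sum_n\mathbf K[n]$. This matrix is the inverse of $\sum_n\mathbf H[n]$. Denote its column $j$ by $\boldsymbol\kappa_j=(\kappa_{jk})_k$, and put

$$\mathbf E(\mathbf s)=\mathbf C\operatorname{diag}(\boldsymbol\xi(\mathbf s))\bar{\mathbf K}.$$

Apply (5) to the sequence constantly equal to $\mathbf s\in\Omega$, and sum over $n$. This gives

$$E_{ij}(\mathbf s)=\sum_kc_{ik}\kappa_{jk}\,\xi_k(r_k(\mathbf s))=\nu_\Omega(\mathbf s)\,b_{\sigma j}\,\gamma_j(\mathbf s),\qquad \mathbf s\in\Omega. \tag{6}$$

The scalar $\nu_\Omega$ is continuous. It never vanishes, because $\mathbf E$ is nonsingular.

For the same reason, the $N$ facets through a vertex have different channels. Adjacent vertices share $N-1$ facets, so opposite facets have the same channel. Renumber the outputs so that $\sigma=i$ on both facets of source $i$, and write $\nu_i$ for the scalar there.

The next tool is the differentiation argument familiar from the Darmois–Skitovich theorem [16].

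**Proposition B.** *Let $\Omega$ be a face of dimension at least two.*

1. *If $\sum_kw_k\xi_k(r_k)=0$ on $\Omega$, then $\xi_k$ is a polynomial on $r_k(\Omega)$ whenever $w_k\neq0$.*
2. *If $\Omega$ is a facet of source $i$ and $\sum_kc_{ik}w_k\xi_k(r_k)=0$ on $\Omega$, then the functions $w_k\xi_k$ are affine on $r_k(\Omega)$, with one slope $\beta$ common to all $k$.*

**Proof.** Derivatives are taken in the sense of distributions on the relative interior of $\Omega$.

By (a), the linear parts of the $r_k$ along $\Omega$ are pairwise nonproportional. Fix $k$. For each $h\ne k$, differentiate in a direction along $\Omega$ that keeps $r_h$ fixed and changes $r_k$. The result is $w_k\xi_k^{(N-1)}=0$, which proves part 1.

On a facet of source $i$, the admissible displacements of $\mathbf r$ are those orthogonal to the full vector $\mathbf c_i$. For distinct $k,h,h'$, differentiate along one displacement supported on $\{k,h\}$ and one supported on $\{k,h'\}$. This gives $w_k\xi_k''=0$. If $\beta_k$ is the slope of $w_k\xi_k$, the vector $(c_{ik}\beta_k)_k$ annihilates all admissible displacements. It is thus a multiple of $\mathbf c_i$, and the $\beta_k$ are equal. $\square$

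These conclusions can be glued. The images of the edges under $r_k$ are nondegenerate intervals covering $R_k$, so polynomials obtained on two faces with a common edge coincide. Hence $\xi_k$ is a single polynomial on $R_k$ if it is polynomial on the image of each face in either of these families:

- the four facets of two different sources, when $N\ge3$;
- all two-dimensional faces whose pair of free directions belongs to a given connected graph on $\{1,\dots,N\}$.

Indeed, each family covers every edge, and any two of its members are linked by a chain of members sharing edges.

The second tool follows horizontal and vertical chords, a device that goes back at least to John [17].

**Proposition C.** *Let $N\ge3$, or let $N=2$ and $a_{11}a_{12}a_{21}a_{22}>0$. If $k\ne h$ and continuous functions satisfy $\varphi(r_k)=\psi(r_h)$ on all edges of $I$, then they are constant on $R_k$ and $R_h$.*

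**Proof.** Otherwise $\varphi(r_k)$ takes on the edges a value that it takes at no vertex. Let $S$ be the compact set of edge points with this value. Use the coordinates $(X,Y)=(r_k,r_h)$. Any edge point with the same $X$, or the same $Y$, as a point of $S$ belongs to $S$.

By (a), the $N$ edge directions have distinct, finite, nonzero slopes. Suppose that two slopes have the same sign, which we may take positive by reflecting $Y$. A face with these two directions projects onto a parallelogram bounded by an upper and a lower increasing graph. If $S$ meets its boundary, take the smallest $X$ at which this happens. Move vertically to the lower graph and then horizontally to the upper graph. This gives a point of $S$ with smaller $X$, a contradiction.

So $S$ avoids every direction whose sign is shared by another direction. This settles $N=2$. For $N\ge3$ at most one direction remains, and $S$ lies on edges of that direction.

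Take a two-dimensional face containing an edge that meets $S$. In the projected parallelogram, a vertical chord from a point of $S$ must end on the opposite side. The horizontal chord from there must return to the first side. Together they translate the point by a fixed nonzero vector. This can be repeated forever, which is impossible on a bounded side. $\square$

**Proposition D.** *The filter $\mathbf H$ has only one nonzero tap.*

**Proof.** Fix $m$ and let $\mathbf Q=\mathbf K[m]\bar{\mathbf K}^{-1}$. By (5) for constant sequences and (6), on each facet $\Omega$ of source $i$,

$$(\mathbf c_i\circ\boldsymbol\xi)^T(\mathbf Q-\rho_\Omega\mathbf I)=0 .$$

The scalar $\rho_\Omega$ is continuous and is an eigenvalue of $\mathbf Q$, so it is constant on $\Omega$. We first show that $\mathbf Q$ is a multiple of the identity.

If $N=2$ and this fails, the eigenspaces are lines. Then $\boldsymbol\xi$ has a fixed direction on each side, hence on the whole boundary. This contradicts the corner condition.

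Let $N\ge3$, and suppose $Q_{kj}\ne0$ with $k\ne j$. Apply part 2 of Proposition B to column $j$ of $\mathbf Q-\rho_\Omega\mathbf I$. The function $\xi_k$ is affine on the image of every facet, hence on $R_k$. By (e), the slope $\beta=Q_{kj}\xi_k'$ is nonzero, and it is the same for all facets.

The function $(Q_{jj}-\rho_\Omega)\xi_j$ also has slope $\beta$. Hence $\xi_j$ is affine on $R_j$, and $\rho_\Omega$ does not depend on $\Omega$. At a vertex the vectors $\mathbf c_i\circ\boldsymbol\xi$ form a basis, so $\mathbf Q=\rho\mathbf I$, against $Q_{kj}\neq0$. Thus $\mathbf Q$ is diagonal. It has a full left eigenvector, so it is a multiple of the identity.

Every tap of $\mathbf K$ is therefore a multiple of $\bar{\mathbf K}$. Suppose that taps $m\ne m'$ are both nonzero. Choose $\mathbf s[m]$ and $\mathbf s[m']$ arbitrarily on the same facet, and use (5) with $n=0$ and $t=m,m'$. It follows that $\boldsymbol\xi(\mathbf s[m])$ and $\boldsymbol\xi(\mathbf s[m'])$ are proportional. So $\boldsymbol\xi$ has a fixed direction on the boundary of $I$. For $N=2$ this contradicts the corner condition. For $N\ge3$, Proposition C makes $\xi_1$ constant, against (e).

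Hence $\mathbf K$, and with it $\mathbf H$, has a single nonzero tap. $\square$

**Proposition E.** *The matrix $\bar{\mathbf K}$ is monomial.*

**Proof.** Since $\bar{\mathbf K}$ is nonsingular, it is enough to show that each column has only one nonzero entry. At every vertex, (6) reads

$$\mathbf E=\operatorname{diag}(\boldsymbol\nu)\,\mathbf B\operatorname{diag}(\boldsymbol\gamma). \tag{7}$$

For $N=2$, this gives at each vertex

$$\det\mathbf B\cdot E_{11}E_{22}=b_{11}b_{22}\det\mathbf E=b_{11}b_{22}\det(\mathbf C\bar{\mathbf K})\,\xi_1\xi_2 .$$

Both sides are quadratic forms in $\boldsymbol\xi$. By the corner condition they agree in three different directions, so they agree identically. The linear forms $E_{11}$ and $E_{22}$ are nonzero, so each is a multiple of a single variable. As $\mathbf C$ has no zero entry, each column of $\bar{\mathbf K}$ has only one nonzero entry.

From now on $N\ge3$.

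*Step 1. If $b_{ij}=b_{i'j'}=0$ with $i\ne i'$, then $\boldsymbol\kappa_j$ and $\boldsymbol\kappa_{j'}$ have disjoint supports. In particular, $j\ne j'$.*

By (6), $E_{ij}$ vanishes on both facets of source $i$, and $E_{i'j'}$ on both facets of source $i'$. Suppose that $k$ lies in both supports. By Proposition B and gluing, $\xi_k$ is affine on $R_k$, with nonzero slope by (e).

The common slope in Proposition B is then nonzero on all four facets. So both columns are full, and every $\xi_h$ is affine on $R_h$, with $\kappa_{jh}\xi_h'=\beta\ne0$ for all $h$. It follows that $E_{ij}=\beta s_i+\text{const}$ on $I$. This function cannot vanish on both facets of source $i$.

*Step 2. The ratio $\mu=\nu_i/\nu_{i'}$ is constant on each edge where $s_i$ and $s_{i'}$ are fixed. If $\mathbf b_i$ or $\mathbf b_{i'}$ is full, it is constant on each face where they are fixed.*

On such a face, (6) gives

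$$\sum_k\kappa_{jk}\,(b_{i'j}c_{ik}-\mu\,b_{ij}c_{i'k})\,\xi_k(r_k)=0,\qquad j=1,\dots,N. \tag{8}$$

This square system has the nonzero solution $\boldsymbol\xi$, so its determinant vanishes. If $\mathbf b_{i'}$ is full, the determinant is a polynomial in $\mu$ that is nonzero at $\mu=0$. The continuous function $\mu$ then takes finitely many values, so it is constant. The case of full $\mathbf b_i$ is symmetric.

Otherwise $b_{ij}=b_{i'j'}=0$ for some $j,j'$. By (6), each of $\boldsymbol\kappa_j$ and $\boldsymbol\kappa_{j'}$ has at least two nonzero entries. By Step 1, neither is full and $N\ge4$. The common slope in Proposition B is therefore zero. Thus column $j$ of $\mathbf E$ is constant on each facet of source $i$.

The edge has a third fixed coordinate $i''$. Step 1 gives $b_{i'j}b_{i''j}\neq0$, so (6) shows that $\nu_{i'}/\nu_{i''}$ is constant on the edge. Using $j'$ in the same way, $\nu_i/\nu_{i''}$ is constant. This proves Step 2.

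Now consider a face with set of free directions $\mathcal L$, on which all ratios $\nu_i/\nu_{i'}$ between fixed coordinates are constant. By (6), the entries of a column of $\mathbf E$ outside $\mathcal L$ change only by a common factor. Multiplying by $\mathbf A$, for any point $\mathbf s$ and any vertex $\mathbf v$ of the face,

$$\boldsymbol\kappa_j\circ\boldsymbol\xi(\mathbf s)\in\operatorname{span}\{\boldsymbol\kappa_j\circ\boldsymbol\xi(\mathbf v),\ \mathbf a_l\ (l\in\mathcal L)\}. \tag{9}$$

In particular, (9) holds on every edge.

*Step 3. Each column of $\bar{\mathbf K}$ is full or has only one nonzero entry.*

Suppose that $\boldsymbol\kappa_j$ has a zero entry. Since $\mathbf a_l$ is full, its coefficient in (9) vanishes on each edge of direction $l$. So $\boldsymbol\kappa_j\circ\boldsymbol\xi$ has one direction on all edges. If entries $k\ne h$ were both nonzero, $\xi_k(r_k)/\xi_h(r_h)$ would be constant there. This contradicts Proposition C and (e).

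It remains to exclude a full column. Suppose that $\boldsymbol\kappa$ is one. By (6), $b_{ij}=0$ is possible only if $\boldsymbol\kappa_j$ is full. By Step 1, all zeros of $\mathbf B$ then lie in one row. Step 2 therefore gives (9) on every face with at least two fixed coordinates.

*Step 4. There are a direction $l$ and a subspace $\mathcal V$ of dimension at most two such that $\boldsymbol\xi\in\mathcal V$ on all edges of direction $l$. Moreover, the corner condition fails.*

For two vertices, the vectors $\boldsymbol\xi$ are proportional if and only if the vectors $\boldsymbol\nu$ are. If the $\boldsymbol\nu$ are proportional, this follows from the column of (7) that corresponds to $\boldsymbol\kappa$. If the $\boldsymbol\xi$ are proportional, a full row of $\mathbf B$ shows that the $\boldsymbol\gamma$ are proportional, and then (7) shows that the $\boldsymbol\nu$ are.

Say that an edge *switches* if these vectors are not proportional at its endpoints. By Step 2, an edge of direction $l$ switches exactly when $\nu_l/\nu_i$ differs at its endpoints, where $i\ne l$ is arbitrary.

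Move the edge to a neighbouring parallel edge by changing coordinate $l'$, and choose $i\notin\{l,l'\}$. By Step 2, the move preserves $\nu_l/\nu_i$ at both endpoints. So either all edges of a direction switch, or none does.

If no direction switches, let $\boldsymbol\eta=\boldsymbol\kappa\circ\boldsymbol\xi(\mathbf v)$ for any vertex $\mathbf v$. By (9), every $l$ works, with $\mathcal V=\operatorname{span}\{\boldsymbol\eta/\boldsymbol\kappa,\mathbf a_l/\boldsymbol\kappa\}$.

Suppose that direction $l$ switches. A column $\boldsymbol\kappa_j$ proportional to $\mathbf e_k$ would make $\boldsymbol\nu$ proportional to $(c_{ik}/b_{ij})_i$ at all vertices. So all columns are full. Take a second column $\boldsymbol\kappa'$.

On an edge of direction $l$, the two endpoint values of $\boldsymbol\xi$ span a plane. By (9), this plane contains $\boldsymbol\xi$ along the edge, as well as the independent vectors $\mathbf a_l/\boldsymbol\kappa$ and $\mathbf a_l/\boldsymbol\kappa'$. It therefore equals

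$$\mathcal V_l=\mathbf a_l\circ\operatorname{span}\{1/\boldsymbol\kappa,\,1/\boldsymbol\kappa'\},$$

which is the same for all edges of direction $l$.

If a second direction $l'$ switched, all vertex values would lie in both $\mathcal V_l$ and $\mathcal V_{l'}$, so the two planes would coincide. This plane would be invariant under $\operatorname{diag}(\mathbf a_{l'}/\mathbf a_l)$, whose diagonal entries are distinct by (a). It would then be a coordinate plane. That is impossible, since it contains a full vector and $N\geq3$.

At most one direction switches, so $\boldsymbol\xi$ has at most two directions at the vertices. This proves Step 4 and gives the contradiction in case (iii).

*Step 5. In cases (i) and (ii), at least three of the $\xi_k$ are polynomials on $R_k$.*

*Case (i), with a switching direction.* All columns of $\bar{\mathbf K}$ are full. Every two-dimensional face has two fixed coordinates $i,i'$, and (8) holds on it with constant $\mu$. For each $k$, the coefficient of $\xi_k$ is nonzero for some $j$, because $\mathbf b_i$ and $\mathbf b_{i'}$ are independent. By Proposition B and gluing, every $\xi_k$ is a polynomial.

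*Case (i), with no switching direction.* On all faces with free directions $l,l'$, relation (9) gives $\boldsymbol\kappa\circ\boldsymbol\xi\in\operatorname{span}\{\boldsymbol\eta,\mathbf a_l,\mathbf a_{l'}\}$. Fix $k$, and call the pair $\{l,l'\}$ good if $\mathbf e_k$ is not in this span. For a good pair, some vector orthogonal to the span has nonzero entry $k$. Proposition B then makes $\xi_k$ polynomial on these faces.

If $\xi_k$ is not a polynomial on $R_k$, the graph of good pairs is disconnected. There are then distinct $l,l',l''$ such that neither $\{l,l'\}$ nor $\{l,l''\}$ is good. So, for some $t$ and $t'$, the vector $\mathbf C(\mathbf e_k-t\boldsymbol\eta)$ is supported on $\{l,l'\}$ and $\mathbf C(\mathbf e_k-t'\boldsymbol\eta)$ is supported on $\{l,l''\}$.

A fourth index $i$ exists, and $c_{ik}\neq0$ gives $t=t'\ne0$. Hence $\mathbf e_k-t\boldsymbol\eta$ is a multiple of $\mathbf a_l$. In particular, $\boldsymbol\eta$ is proportional to $\mathbf a_l$ outside coordinate $k$.

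Suppose the same happens for a second index $\tilde k$, with direction $\tilde l$. Then $\mathbf a_l$ and $\mathbf a_{\tilde l}$ are proportional on $N-2\ge2$ coordinates, so $l=\tilde l$ by (a). The vector $\boldsymbol\eta$ is then a multiple of $\mathbf a_l$ in all coordinates. So is $\mathbf e_k$, which is absurd. Thus at least $N-1\geq3$ of the $\xi_k$ are polynomials.

*Case (ii).* Fix a vertex $\mathbf v$ and let $\boldsymbol\eta=\boldsymbol\kappa\circ\boldsymbol\xi(\mathbf v)$. For $l=1,2,3$, choose a nonzero vector $(w_{kl})_k$ orthogonal to $\boldsymbol\eta$ and $\mathbf a_l$. Choose it full if these two vectors are proportional.

No column of the matrix $(w_{kl})$ has two zeros, since $\boldsymbol\eta$ is full. No row has two zeros, since that would make a $2\times2$ minor of $\mathbf A$ vanish. The zeros thus lie on the graph of a permutation, and a cyclic shift of that permutation avoids all of them.

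Differentiating (9) $n$ times along the three edges at $\mathbf v$ gives

$$\sum_kw_{kl}\,a_{kl}^{\,n}\,\kappa_k\,\xi_k^{(n)}(r_k(\mathbf v))=0,\qquad l=1,2,3 .$$

The matrix $(w_{kl}a_{kl}^n)$ has determinant

$$\sum_\pi\operatorname{sgn}(\pi)\Big(\prod_lw_{\pi(l)l}\Big)\Big(\prod_la_{\pi(l)l}\Big)^n .$$

The six bases have distinct absolute values, and some coefficient is nonzero. So the determinant is nonzero for all large $n$. The Taylor series of all three $\xi_k$ terminate, and by analyticity they are polynomials.

*Step 6. Contradiction.*

Choose $\mathbf w\ne0$ orthogonal to $\mathcal V$ and supported on three indices for which $\xi_k$ is a polynomial. By Step 4, the polynomial

$$T(\mathbf s)=\sum_kw_k\xi_k(r_k(\mathbf s))$$

vanishes on all edges of direction $l$. Let $q$ be the largest degree of a $\xi_k$ with $w_k\ne0$. By (e), $q\ge1$.

The function $\partial^{q-1}T/\partial s_l^{q-1}$ is affine and vanishes at every vertex, so it is zero. In the coordinates $\mathbf r$, its coefficient of $r_k$ is $w_ka_{kl}^{q-1}\xi_k^{(q)}$. This is nonzero for an index attaining the degree $q$. The contradiction shows that no column is full. $\square$

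*Compensation of the nonlinearities.* By Propositions D and E, after renumbering the components of $\mathbf u$ we have $u_k[n]=h_kp_k[n-d]$ with $h_k\neq0$. Put $\theta_k(t)=g_k(h_kf_k(t))$. On each facet $\Omega$ of source $i$, identity (6) becomes

$$c_{ik}=\nu_\Omega(\mathbf s)\,b_{\sigma k}\,\theta_k'(r_k(\mathbf s)),\qquad k=1,\dots,N. \tag{10}$$

All ratios $\theta_k'(r_k)/\theta_h'(r_h)$ are therefore constant on each facet, hence on the connected union of the edges. By Proposition C, each $\theta_k'$ is constant on $R_k$. This is the only use of the sign condition in (iv).

Consequently $\mathbf y[n]=\mathbf M\mathbf s[n-d]+\mathbf y^0$ with $\mathbf M=\mathbf B\operatorname{diag}(\theta_k')\mathbf A$. By (10), row $\sigma(\Omega)$ of $\mathbf M$ is a nonzero multiple of $\mathbf e_i^T$. Hence $\mathbf M$ is monomial and (3) holds. $\square$

## Appendix B. Proof of Proposition 2

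*The exchange property.* Compactness is no longer available, so (4) is derived from independence. Let $\mathbf H[n]=0$ for $|n|>L$. Fix bounded sequences $\mathbf s,\mathbf s'\in I^{\mathbb Z}$ and a channel to exchange. Put $\mathbf u''=\mathbf G^{-1}(\mathbf B^{-1}\mathbf y'')$, which is a bounded sequence.

Perform the same construction on two independent copies $\mathbf S,\mathbf S'$ of the source process, and call the result $\mathbf U''$. Since the output channels are independent, $\mathbf U''$ has the law of the process $\mathbf u$. Almost surely, therefore,

$$\sum_n\|\mathbf K[-n]\|\,\|\mathbf U''[n]\|<\infty,\qquad(\mathbf K*\mathbf U'')[0]\in\mathbf F(\mathbf AI).$$

Fix $\varepsilon>0$ and consider the following two events.

- On $\mathcal E_1$, the samples $\mathbf S[n]$ and $\mathbf S'[n]$ are within $\delta\le1$ of $\mathbf s[n]$ and $\mathbf s'[n]$, respectively, for all $|n|\le T$.
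- On $\mathcal E_2$, both samples have norm at most $D$ for $T<|n|\le T+2L$, and $\sum_{|n|>T+L}\|\mathbf K[-n]\|\,\|\mathbf U''[n]\|<\varepsilon$.

The first event has positive probability for all $T$ and all $\delta>0$. By stationarity and convergence of the series, $D$ can be fixed so that the second has positive probability for all large $T$. The second event involves only samples with $|n|>T$, so the two are independent.

On their intersection, $\|\mathbf U''[n]\|$ is bounded for $|n|\le T+L$ by a constant independent of $T$ and $\delta$. For $\delta$ small enough, continuity also gives $\|\mathbf U''[n]-\mathbf u''[n]\|<\varepsilon$ for $|n|\le T-L$. Thus, with positive probability,

$$\|(\mathbf K*\mathbf U'')[0]-(\mathbf K*\mathbf u'')[0]\|\le\varepsilon\sum_n\|\mathbf K[n]\|+D'\sum_{|n|>T-L}\|\mathbf K[n]\|+\varepsilon,$$

where $D'$ does not depend on $T$. Let $T\to\infty$ and then $\varepsilon\to0$. Since $\mathbf F(\mathbf AI)$ is closed, it contains $(\mathbf K*\mathbf u'')[0]$. Shifting time proves (4).

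The proofs of Propositions A and B and of identity (6) do not use boundedness of $I$, so they apply here. The face $\Sigma$ has dimension $N-2\ge2$. By Proposition B and (e′),

$$\text{the functions }\xi_1(r_1),\dots,\xi_N(r_N)\text{ are linearly independent on }\Sigma. \tag{11}$$

*Removal of the memory.* As in Proposition D, the matrix $\mathbf Q=\mathbf K[m]\bar{\mathbf K}^{-1}$ satisfies $(\mathbf c_1\circ\boldsymbol\xi)^T(\mathbf Q-\rho\mathbf I)=0$ on $\Sigma$, with $\rho$ constant. By (11), $\mathbf Q=\rho\mathbf I$. If two taps were nonzero, the last part of that proof would give $\boldsymbol\xi$ a fixed direction on $\Sigma$, against (11). So $\mathbf H$ has a single nonzero tap.

*Monomial form.* The facets $s_1=\alpha_1$ and $s_2=\alpha_2$ have different channels, because $\mathbf E$ is nonsingular on $\Sigma$. Number these channels 1 and 2. A zero in $\mathbf b_1$ or $\mathbf b_2$ would give, through (6), a linear relation contradicting (11). Both rows are therefore full.

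The determinant argument of Step 2 now gives (8) on $\Sigma$ with constant $\mu$. By (11),

$$\kappa_{jk}\,(b_{2j}c_{1k}-\mu\,b_{1j}c_{2k})=0\quad\text{for all } j,k .$$

By (f′), the ratios $c_{1k}/c_{2k}$ are distinct. For each $j$, the factor in parentheses thus vanishes for at most one $k$. Hence $\bar{\mathbf K}$ is monomial.

*Compensation of the nonlinearities.* Identity (10) holds on every facet. Within a facet, $r_k$ can be varied while another $r_h$ stays fixed, so $\theta_k'(r_k)$ is constant on that facet.

Every value of $r_k$ on $I$ is attained on some facet. To see this, move along a line that keeps $r_k$ fixed and takes $s_1$ towards $\alpha_1$, until the boundary is reached. The continuous function $\theta_k'$ therefore takes finitely many values on $r_k(I)$, so it is constant. This gives $\mathbf y[n]=\mathbf M\mathbf s[n-d]+\mathbf y^0$ with $\mathbf M$ nonsingular.

The last assertion follows from the linear ICA theorem ([1, Theorem 11]; see also [18, Corollary 7.4]). It states that if a vector has independent nonconstant components, at most one of them Gaussian, then any nonsingular matrix mapping it to a vector with independent components is monomial. $\square$
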